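# Systems of Variational Inequalities in Hadamard Manifolds without Conditions on the Iterates: Convergence, Curvature and Parity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a system of two variational inequalities (SVI) with Lipschitzian vector fields in a Hadamard manifold of dimension $m$. Assuming only that a solution exists, we give a subdivision algorithm that converges to a solution with residual $O(n^{-1/m})$. We then ask whether monotonicity of the fields allows a better order, when a solution is known to lie within distance $R$ of the starting point and the output must lie within distance $2R$. Suppose that the curvature is bounded below, the starting point is interior to the constraint set, and $R$ is small. Then the order is optimal, for all parameters of the system, if $m$ is even or the curvature at the starting point is nonzero. In Euclidean spaces of odd dimension, the answer depends on $\sigma=(\mu_1L_1)^{-1}+(\mu_2L_2)^{-1}$, where $\mu_k$ are the parameters and $L_k$ the Lipschitz constants. The order is optimal in the same sense if $\sigma<1$, and a second algorithm has a strictly better exponent if $\sigma>1$. For unconstrained Euclidean systems, the restrictions on $R$ and on the output are unnecessary.

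**Keywords:** system of variational inequalities; Hadamard manifold; monotone vector field; evaluation complexity; hairy ball theorem

**MSC:** 47J20; 53C20; 65K15; 68Q25; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. For monotone Lipschitzian $A$, it can be solved by the extragradient method of Korpelevich [1] or by the subgradient extragradient method of Censor, Gibali and Reich [2].

In 2008, Ceng, Wang and Yao [3] studied the system

$$
\langle p-q+\mu_1A_1q,\,x-p\rangle\ge0,\qquad \langle q-p+\mu_2A_2p,\,x-q\rangle\ge0\qquad\forall x\in C, \tag{1}
$$

where $\mu_1,\mu_2>0$ are given and $(p,q)\in C\times C$ is unknown. They rewrote it as a fixed-point problem for $P_C(I-\mu_1A_1)P_C(I-\mu_2A_2)$. This map is nonexpansive when the $A_k$ are cocoercive and the $\mu_k$ are small. The composition rules of Bartz, Dao and Phan [4] also cover some larger parameters for cocoercive operators. Mere monotonicity is not enough for either argument.

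Németh [5] formulated variational inequalities in a Hadamard manifold $\mathcal M$, and Ceng, Shehu and Wang [6] did the same for (1). We use the system in its projection form (see [7, Lemma 8]): find $(p,q)$ with

$$
p=P_C\exp_q(-\mu_1A_1q),\qquad q=P_C\exp_p(-\mu_2A_2p). \tag{2}
$$

In 2021, Wang, Ceng, He, Hu, Zhao, Wang and Fan [7] proposed two parallel subgradient extragradient algorithms for (2) with monotone Lipschitzian fields. Their main result [7, Theorem 1] assumes that the iterates $x_n,y_n,z_n,\tilde z_n$ satisfy two inequalities involving every solution, and also that

$$
d(x_n,y_n)+d(z_n,\tilde z_n)\to0. \tag{3}
$$

No rate is given. Moreover, the parameters of the system that is solved are the limits of the adaptive step sizes $\mu_{k,n}$, rather than prescribed numbers.

Condition (3) is restrictive. Take $\mathcal M=C=\mathbf R$, $A_1x=x+1$ and $A_2x=x-1$, so that (2) has a unique solution for $\mu_1,\mu_2\in(0,1)$. Algorithm 1 of [7] gives

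$$
\tilde z_n=x_n-\mu_{2,n}(x_n-1),\qquad z_n-\tilde z_n=\mu_{2,n}^2(x_n-1),\qquad y_n=z_n-\mu_{1,n}(z_n+1),
$$

and its step sizes have positive limits. If $z_n-\tilde z_n\to0$, then $x_n,z_n\to1$, and so $x_n-y_n\not\to0$. Thus (3) fails for every starting point.

In this paper we remove all conditions on the iterates and study what this costs. Put $m=\dim\mathcal M$, let $L_k$ be Lipschitz constants of the fields, and let $\sigma=(\mu_1L_1)^{-1}+(\mu_2L_2)^{-1}$.

- **Theorem 1.** Every solvable Lipschitzian system, with prescribed $\mu_k$, is solved by an algorithm that does not know the $L_k$. The whole sequence converges, and $O(\varepsilon^{-m})$ evaluations give residual $\varepsilon$.
- **Theorem 2.** Suppose that the curvature is bounded below and the output must lie in a small ball around a starting point $x_0\in\operatorname{int}C$. Then $\Omega(\varepsilon^{-m})$ evaluations are necessary, even for smooth monotone fields, if $m$ is even, if the curvature at $x_0$ is nonzero, or if $\mathcal M=\mathbf R^m$ and $\sigma<1$.
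- **Theorem 3.** For $C=\mathcal M=\mathbf R^m$ with $m$ even or $\sigma<1$, the lower bound holds without any restriction on the output.
- **Theorem 4.** For $\mathcal M=\mathbf R^m$ with $m$ odd and $\sigma>1$, monotonicity lowers the exponent to some $\alpha<m$, and $\alpha\to m-1$ as $\sigma\to\infty$.

Our algorithms use subdivision, and their cost is exponential in $m$. Theorem 3 shows that no method, extragradient or otherwise, can avoid this in general under the hypotheses on the fields in [7].

The closest complexity results concern arbitrary Lipschitzian maps. Sikorski [8] obtained the order $\varepsilon^{-m}$ for equations on a cube with a known Lipschitz constant. Hirsch, Papadimitriou and Vavasis [9] and Chen and Deng [10] treated self-maps of a cube, for which the order is $\varepsilon^{-(m-1)}$ when $m\ge2$. Natarajan [11] obtained logarithmic cost under an error bound. Diakonikolas [12] gave dimension-free methods for mildly expansive maps, including maps of nonpositively curved spaces, down to a positive error level. Lower bounds caused by negative curvature are known in convex minimization [13].

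Theorem 1 combines the covering idea of [8] with the standard device of following the leftmost infinite branch of a tree. Hiding a solution in one of many small balls is also standard. To our knowledge, the new points are the realization of hard instances by monotone fields for arbitrarily small $\mu_kL_k$, the obstruction to it in odd dimension, and the removal of this obstruction by curvature.

Section 2 collects definitions and tools. Section 3 contains the algorithms, their analysis and the lower bounds.

## 2. Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold of dimension $m\ge1$, the set $C\subset\mathcal M$ is nonempty, closed and convex, and $x_0\in\mathcal M$. We write $B(x,\rho)$ for a closed ball, $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$, and $\operatorname{sym}X=(X+X^T)/2$.

**Proposition 1** (see [14,15]). *The map $\exp_x$ is a diffeomorphism, and $\exp_x^{-1}$ and $P_C$ are nonexpansive. Suppose that the sectional curvature is at least $-\kappa^2$, where $\kappa\ge0$. Then, at distance $t>0$ from $z$, the Hessian of $d(z,\cdot)$ has eigenvalues in $[1/t,\kappa+1/t]$ on the orthogonal complement of the radial direction.*

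**Definition 1.** A vector field $V$ is *monotone* if $\langle Vx,\exp_x^{-1}y\rangle+\langle Vy,\exp_y^{-1}x\rangle\le0$ for all $x,y$. It is *$L$-Lipschitzian* if $\|P_{y,x}Vx-Vy\|\le Ld(x,y)$ for all $x,y$.

For smooth $V$, these properties mean $\operatorname{sym}\nabla V\ge0$ and $\|\nabla V\|\le L$, respectively. Put

$$
V_k=\mu_kA_k,\quad h_k=\mu_kL_k,\quad T_kx=P_C\exp_x(-V_kx),\quad G=T_1T_2,\quad r(x)=d(x,Gx).
$$

The solutions of (2) are exactly the pairs $(p,T_2p)$ with $r(p)=0$. We call $r$ the *residual*.

**Lemma 1.** *Fix $b,\rho>0$. If each $V_k$ is $h_k$-Lipschitzian and $\|V_kx_0\|\le b$, then $T_1$, $T_2$ and $r$ are Lipschitzian on $B(x_0,\rho)$, with a constant depending only on $\mathcal M,C,x_0,h_1,h_2,b,\rho$.*

**Proof.** On a fixed ball, a smooth orthonormal frame has bounded connection coefficients. The components of $V_k$ in this frame are therefore uniformly bounded and uniformly Lipschitzian. Since $\exp$ is smooth and $P_C$ is nonexpansive, $T_k$ is uniformly Lipschitzian on the ball and maps it into another fixed ball. Applying this twice gives the assertion for $G$, and hence for $r$. □

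An *evaluation* returns $A_1x$ or $A_2x$ at a chosen point $x$. All other operations are free of charge.

**Lemma 2.** *Let $U_1,\dots,U_n$ be disjoint sets, let $W$ be a vector field, and consider instances $(V_1,V_2^i)$, $1\le i\le n$. Suppose that $V_2^i=W$ outside $U_i$ and that every correct output for instance $i$ lies in $U_i$. Then a deterministic algorithm that is correct on all these instances needs at least $n-1$ evaluations in the worst case. A randomized algorithm with success probability at least $1/2$ needs at least $n/2-1$.*

**Proof.** Run an algorithm with a budget of $N$ evaluations on $(V_1,W)$. Its queries and its output meet at most $N+1$ of the sets $U_i$. For every other $i$, the run on instance $i$ is identical and fails. For a randomized algorithm, condition on its random choices and average over $i$. □

We also use Brouwer's fixed-point theorem and the following classical facts.

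**Proposition 2.**

1. (Hairy ball theorem [16].) *If $m$ is odd and $\phi:S^{m-1}\to\mathbf R^m$ is continuous, then $\phi(e)\in\mathbf Re$ for some $e$.*
2. (Minty [17].) *A continuous strongly monotone self-map of $\mathbf R^n$ is a homeomorphism onto $\mathbf R^n$.*
3. (Grünbaum [18].) *A hyperplane through the centroid of a convex body leaves at most the fraction $1-1/\mathrm e$ of its volume on each side.*
4. (John [19].) *A convex body in $\mathbf R^m$ contains an ellipsoid whose concentric dilation by the factor $m$ contains the body. In particular, a compact convex set of inradius $\rho$ lies within distance $m\rho$ of a hyperplane.*

## 3. Algorithms and Convergence Criteria

We use the following hypotheses.

**Hypothesis 1 (H1).** The system (2) has a solution $(p^*,q^*)$.

**Hypothesis 2 (H2).** $A_k$ is $L_k$-Lipschitzian on $\mathcal M$, with $L_k>0$, for $k=1,2$.

**Hypothesis 3 (H3).** $A_1$ and $A_2$ are monotone on $\mathcal M$.

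**Definition 2.** Fix $\mathcal M,C,x_0,\mu_k,L_k$ and $R>0$. Let $\mathcal P(R)$ consist of the pairs $(A_1,A_2)$ that satisfy (H1)–(H3), with $d(x_0,p^*)\le R$ and $\|V_kx_0\|\le1$. Let $N(\varepsilon,R)$ be the least number of evaluations with which a deterministic algorithm returns, for every pair in $\mathcal P(R)$, a point

$$
x\in B(x_0,2R)\quad\text{with}\quad r(x)\le\varepsilon .
$$

Define $N_0(\varepsilon,R)$ in the same way, without requiring $x\in B(x_0,2R)$.

Thus $N_0\le N$. Any sequence that starts at $x_0$ and never increases its distance to $p^*$ stays in $B(x_0,2R)$, so the requirement is automatic for Fejér monotone methods.

### 3.1. The First Algorithm

Identify $T_{x_0}\mathcal M$ isometrically with $\mathbf R^m$. Cubes are closed, and $c_Q$ is the center of $Q$. In this subsection, the children of a cube are the $2^m$ cubes obtained by halving its sides. Their depth exceeds that of the parent by one.

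---

**Algorithm 1:** The depth-first algorithm for the SVI.

**Initialization:** Choose any $R_0,\Lambda_0>0$. Put $R_s=2^sR_0$ and $\Lambda_s=2^s\Lambda_0$, and let $\pi_s$ be the projection onto $\{\xi:\|\xi\|\le R_s\}$. Set $s=n=0$ and $(p_0,q_0)=(x_0,T_2x_0)$. Place $[-R_0,R_0]^m$, with depth $0$, on a stack.

**Step 1.** Remove the top cube $Q$ and compute

$$
x=\exp_{x_0}(\pi_sc_Q),\qquad z=T_2x,\qquad y=T_1z.
$$

**Step 2.** If $\min\{d(x,y),1\}\le\Lambda_s\operatorname{diam}Q$, *accept* $Q$ and place on the stack those of its children that meet $\{\|\xi\|\le R_s\}$.

**Step 3.** If $Q$ was accepted and is deeper than every previously accepted cube, from any stage, put $(p_{n+1},q_{n+1})=(x,z)$. Otherwise put $(p_{n+1},q_{n+1})=(p_n,q_n)$.

**Step 4.** If the stack is empty, increase the stage $s$ by one and place $[-R_s,R_s]^m$, with depth $0$, on it. Increase $n$ by one and return to Step 1.

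---

Each iteration uses two evaluations.

**Theorem 1.** *Assume (H1) and (H2). Then:*

1. *$(p_n,q_n)$ converges to a solution of (2).*
2. *$r(p_n)\le cn^{-1/m}$ for all $n\ge1$, and $c$ can be chosen uniformly on $\mathcal P(R)$.*
3. *If $\operatorname{Fix}G$ is finite and $r\ge\theta\, d(\cdot,\operatorname{Fix}G)$ near $\operatorname{Fix}G$ for some $\theta>0$, the convergence is R-linear.*

*Moreover, $N(\varepsilon,R)=O(\varepsilon^{-m})$ as $\varepsilon\to0$.*

**Proof.** Let $\xi^*=\exp_{x_0}^{-1}p^*$. By Lemma 1, there is $\Lambda\ge1$ such that

$$
\min\{r(\exp_{x_0}\xi),1\}\le\Lambda\|\xi-\xi^*\|\qquad\forall\xi\in\mathbf R^m.
$$

Choose $s^*$ with $R_{s^*}\ge\|\xi^*\|$ and $\Lambda_{s^*}\ge\Lambda$. Both $\Lambda$ and $s^*$ can be chosen uniformly on $\mathcal P(R)$. If stage $s^*$ is reached, every tested cube containing $\xi^*$ is accepted, because $\|\pi_{s^*}c_Q-\xi^*\|\le\operatorname{diam}Q$. The stack then always holds a cube containing $\xi^*$. Hence there is a last stage, and its index is at most $s^*$.

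We first prove (2) of the theorem. Let $j_n$ be the greatest depth accepted in the first $n$ iterations, with $j_n=-1$ if there is none. All cubes tested so far have depth at most $j_n+1$, and no cube is tested twice in one stage. Therefore

$$
n\le(s^*+1)\,2^{m(j_n+2)}.
$$

When $j_n\ge0$, Steps 2 and 3 give

$$
\min\{r(p_n),1\}\le2\sqrt m\,R_{s^*}\Lambda_{s^*}2^{-j_n}. \tag{4}
$$

Since $r$ is bounded on $B(x_0,R_{s^*})$, uniformly on $\mathcal P(R)$, the rate follows.

To prove convergence, fix $j$, and let $Q$ be the last cube of depth at most $j$ tested in the last stage. Depths on the stack are nondecreasing from bottom to top. The cubes left on the stack when $Q$ is removed therefore have depth at most $j$, so they are never tested. It follows that $Q$ is accepted and that all cubes tested afterwards lie in $Q$. The next cube tested is a child of $Q$, so $Q$ has depth exactly $j$.

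As $j$ is arbitrary, the centers of the tested cubes converge. Since $j_n\to\infty$, the point $p_n$ is updated infinitely often, and so it converges to some $\bar p$. By (4), $r(\bar p)=0$. Finally, $q_n=T_2p_n\to T_2\bar p$.

Under the assumptions of the third assertion, compactness gives $r\ge\theta'd(\cdot,\operatorname{Fix}G)$ on $B(x_0,R_{s^*})$ for some $\theta'>0$. Every tested cube satisfies $\|c_Q-\pi_sc_Q\|\le\operatorname{diam}Q$. Thus accepted cubes of large depth $j$ lie within $O(2^{-j})$ of the finite set $\exp_{x_0}^{-1}\operatorname{Fix}G$. Their number is bounded independently of $j$, so $n=O(j_n+2)$. By (4), $d(p_n,\operatorname{Fix}G)$ decays geometrically. It equals $d(p_n,\bar p)$ for large $n$, and Lemma 1 transfers the rate to $q_n$.

For the bound on $N$, take $R_0=R$ and $\Lambda_0=\Lambda$. Then stage $0$ never ends, and all $p_n$ lie in $B(x_0,R)$. □

**Remark 1.** One may instead transfer (1) to $\mathcal M$ by parallel transport. This gives the variational inequality on $C\times C$ for the field

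$$
\mathcal U(p,q)=\bigl(P_{p,q}V_1q-\exp_p^{-1}q,\ P_{q,p}V_2p-\exp_q^{-1}p\bigr).
$$

Its residual $d(z,P_{C\times C}\exp_z(-\mathcal Uz))$ is Lipschitzian on bounded sets. The proof above, applied in $\mathcal M\times\mathcal M$, gives convergence for this formulation too, with $2m$ in place of $m$.

### 3.2. Optimality of the First Algorithm

We construct monotone fields for which $G$ is tangent to the identity at $x_0$, with enough room for perturbations.

**Lemma 3.** *Let the curvature be bounded below. There is $c>0$ with the following property. For every $z\in B(x_0,1)$, every $v\in T_z\mathcal M$ and every linear map $X$ of $T_z\mathcal M$ with $\operatorname{sym}X>0$, there is a smooth monotone field $V$ on $\mathcal M$ such that*

$$
Vz=v,\qquad\nabla V(z)=X,\qquad\sup\|\nabla V\|\le c(\|v\|+\|X\|).
$$

**Proof.** Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put

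$$
Wx=\zeta(d(z,x))\,P_{x,z}(v+X\exp_z^{-1}x).
$$

Then $Wz=v$ and $\nabla W(z)=X$. The field $W$ is linear in $(v,X)$ and smooth in $(z,x)$. By compactness, $\|\nabla W\|\le\omega:=c_1(\|v\|+\|X\|)$, with $c_1$ independent of $z,v,X$.

Choose $\rho\in(0,1/2)$ with $\operatorname{sym}\nabla W\ge0$ on $B(z,2\rho)$. Take a smooth function $\varphi$ that vanishes near $0$ and satisfies $0\le\varphi''\le1$, with $\varphi''=1$ on $[\rho,1]$ and $\varphi''=0$ on $[2,\infty)$. Then $0\le\varphi'(t)\le\min\{t,2\}$, and $\varphi'(t)\ge t/2$ on $[2\rho,1]$.

Let $\psi=\varphi(d(z,\cdot))$. Proposition 1 gives $0\le\operatorname{Hess}\psi\le1+2\kappa$ everywhere, and $\operatorname{Hess}\psi\ge1/2$ where $2\rho\le d(z,\cdot)\le1$. Hence $V=W+2\omega\operatorname{grad}\psi$ has the required properties, with $c=c_1(3+4\kappa)$. □

Consider the following three cases:

- **(a)** $m$ is even;
- **(b)** $m$ is odd and the curvature tensor at $x_0$ is nonzero;
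- **(c)** $\mathcal M=\mathbf R^m$ and $\sigma=1/h_1+1/h_2<1$.

**Lemma 4.** *Let the curvature be bounded below, let $x_0\in\operatorname{int}C$, and assume one of (a)–(c). There are smooth monotone fields $V_1,V_2$ with*

$$
\sup\|\nabla V_k\|<h_k,\qquad\|V_kx_0\|<1,\qquad\operatorname{sym}\nabla V_2(x_0)>0,
$$

*such that the maps $E_kx=\exp_x(-V_kx)$ satisfy*

$$
y_0:=E_2x_0\in\operatorname{int}C,\qquad E_1y_0=x_0,\qquad d(E_1E_2)_{x_0}=I.
$$

**Proof.** In case (c), choose $t_k\in(1,h_k)$ with $1/t_1+1/t_2=1$, and put $V_kx=t_k(x-x_0)$. Then $(1-t_1)(1-t_2)=1$, so $E_1E_2=I$.

For the other cases, let $\mathcal R$ be the curvature tensor. For a unit vector $u\in T_{x_0}\mathcal M$, the operator $K_0=-\mathcal R(\cdot,u)u$ is symmetric and positive semidefinite. We choose $u$ and a skew-symmetric map $J$ such that

$$
K_0-J^2=K_0+J^TJ>0. \tag{5}
$$

In case (a), any $u$ and any invertible skew-symmetric $J$ will do. In case (b), take orthonormal $u,e$ spanning a plane of negative curvature, and take $J$ with kernel $\mathbf Re$. Then (5) holds because $\langle K_0e,e\rangle>0$.

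For small $a>0$, let $\gamma(t)=\exp_{x_0}(tau)$ and $y_0=\gamma(1)$. In a parallel frame along $\gamma$, the Jacobi equation is $Y''=K(t)Y$, where $K(t)=a^2K_0+O(a^3)$ on $[0,1]$. Take the matrix solution with $Y(0)=I$ and $Y'(0)=aJ-a^3I$. Integration gives

$$
Y(1)=I+aJ+O(a^2),\qquad Y'(1)=aJ+a^2K_0+O(a^3).
$$

Define

$$
X_2=-Y'(0)=-aJ+a^3I,\qquad X_1=Y'(1)Y(1)^{-1}=aJ+a^2(K_0-J^2)+O(a^3).
$$

By (5), both maps have positive definite symmetric parts when $a$ is small. Lemma 3 provides smooth monotone fields with

$$
V_2x_0=-\gamma'(0),\quad\nabla V_2(x_0)=X_2,\qquad V_1y_0=\gamma'(1),\quad\nabla V_1(y_0)=X_1.
$$

Their Lipschitz constants and their values at $x_0$ are $O(a)$. So for small $a$ the required bounds hold, and $y_0\in\operatorname{int}C$. Clearly $E_2x_0=y_0$ and $E_1y_0=x_0$.

The differential of $E_k$ sends $\xi$ to the value at time $1$ of the Jacobi field with initial data $(\xi,-\nabla_\xi V_k)$. Thus $(dE_2)_{x_0}\xi=Y(1)\xi$. Along the reversed geodesic, the Jacobi field $t\mapsto Y(1-t)\xi$ has initial data $(Y(1)\xi,-X_1Y(1)\xi)$ and final value $\xi$. Hence $(dE_1)_{y_0}Y(1)\xi=\xi$. □

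**Theorem 2.** *Let the curvature be bounded below, let $x_0\in\operatorname{int}C$, and assume one of (a)–(c). There is $R_*>0$ such that, for every $R\in(0,R_*]$,*

$$
N(\varepsilon,R)=\Theta(\varepsilon^{-m})\qquad(\varepsilon\to0).
$$

*The lower bound holds already for smooth fields, and also for randomized algorithms with success probability at least $1/2$.*

**Proof.** The upper bound is in Theorem 1. Take the fields of Lemma 4 and use normal coordinates at $x_0$. The map $g_0=E_1E_2$ satisfies

$$
g_0(\xi)=\xi+O(\|\xi\|^2),\qquad dg_0(\xi)=I+O(\|\xi\|). \tag{6}
$$

The map $E_1$ has a smooth local inverse sending $x_0$ to $y_0$. Fix a closed ball $U$ around $x_0$ so small that, on $U$, we have $\operatorname{sym}\nabla V_2>0$ and $E_2=E_1^{-1}g_0$, and both $g_0$ and $E_2$ take values in $\operatorname{int}C$.

For a smooth map $g$ on $U$ that is close to $g_0$ and equals $g_0$ near $\partial U$, define

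$$
V^gx=-\exp_x^{-1}\bigl(E_1^{-1}g(x)\bigr)\quad(x\in U),\qquad V^g=V_2\quad\text{outside }U.
$$

This field is smooth, depends continuously on $g$ in the $C^1$ norm, and equals $V_2$ when $g=g_0$. All the inequalities involved are strict, so there is $\eta>0$ with the following property. If $\|g-g_0\|_{C^1}\le\eta$, then $V^g$ is monotone and $h_2$-Lipschitzian, $\|V^gx_0\|\le1$, and both $g(U)$ and $E_1^{-1}g(U)$ lie in $C$. For the pair $(V_1,V^g)$, we then have $G=g$ on $U$.

Fix a smooth $\chi:\mathbf R^m\to[0,1]$ with $\chi=1$ for $\|\xi\|\le2$ and $\chi=0$ for $\|\xi\|\ge3$. Put

$$
g_R(\xi)=g_0(\xi)+\chi(\xi/R)(\xi-g_0(\xi)).
$$

By (6), $\|g_R-g_0\|_{C^1}=O(R)$. Choose $R_*$ so that this norm is at most $\eta/3$ for $R\le R_*$, and so that $B(x_0,3R_*)\subset\operatorname{int}U$. Choose $\Gamma$ with $2\sup\|d\chi\|/\Gamma\le\eta/3$.

Let $\xi_1,\dots,\xi_n$ be a maximal subset of $\{\|\xi\|\le R\}$ with mutual distances greater than $6\Gamma\varepsilon$. Comparison of volumes gives $n\ge(R/(6\Gamma\varepsilon))^m$. With a fixed unit vector $e_1$, define

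$$
g^i(\xi)=g_R(\xi)+2\varepsilon\left[\chi\Bigl(\frac\xi R\Bigr)-\chi\Bigl(\frac{\xi-\xi_i}{\Gamma\varepsilon}\Bigr)\right]e_1 .
$$

For small $\varepsilon$, we have $\|g^i-g_0\|_{C^1}\le\eta$, and the disjoint coordinate balls $U_i=\{\|\xi-\xi_i\|\le3\Gamma\varepsilon\}$ lie in $B(x_0,2R)$. Since $g^i(\xi_i)=\xi_i$, each pair $(V_1,V^{g^i})$ gives a member of $\mathcal P(R)$.

Outside $U_i$, the field $V^{g^i}$ agrees with a field that does not depend on $i$. On $B(x_0,2R)\setminus U_i$ we have $g^i(\xi)=\xi+2\varepsilon e_1$, so $r\ge2\varepsilon$ there by Proposition 1. Lemma 2 completes the proof. □

**Theorem 3.** *Let $C=\mathcal M=\mathbf R^m$, and let $m$ be even or $\sigma<1$. There are $\ell,\varepsilon_0>0$, depending only on $h_1,h_2$, such that*

$$
N_0(\varepsilon,R)\ge\Bigl(\frac{\ell R}{4\varepsilon}\Bigr)^m-1\qquad(R>0,\ 0<\varepsilon\le\varepsilon_0).
$$

*This holds already for systems with a unique solution. For even $m$, one can take $\ell=h^2/5$ and $\varepsilon_0=1/2$, where $h=\min\{h_1,h_2,1\}$.*

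**Proof.** Let $x_0=0$. For even $m$, put $V_1=aJ$, where $a=h/2$ and $J$ is orthogonal and skew-symmetric. Otherwise put $V_1=t_1I$, with $t_1,t_2$ as in Lemma 4. Let $S=(I-V_1)^{-1}$.

Choose at least $(\ell R/(4\varepsilon))^m$ points $\xi_i\in B(0,R)$ with mutual distances greater than $4\varepsilon/\ell$, and set

$$
u_i(x)=\min\{2\varepsilon,\ell\|x-\xi_i\|\}\,e_1,\qquad V_2^i=(I-S)-Su_i .
$$

In the even case, $\|S\|\le1$ and $I-S=(a^2I-aJ)/(1+a^2)$. The latter map has norm at most $h/2$ and symmetric part at least $h^2/5$. Hence $V_2^i$ is monotone and $h$-Lipschitzian, and $\|V_2^i0\|\le2\varepsilon\le1$. In the other case, $I-S=t_2I$ with $0<t_2<h_2$, so sufficiently small $\ell$ and $\varepsilon_0$ give the required properties.

In both cases, $Gx=x+u_i(x)$. Its only fixed point is $\xi_i$, and $r=2\varepsilon$ outside $U_i=B(\xi_i,2\varepsilon/\ell)$. Apply Lemma 2. □

### 3.3. The Second Algorithm

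Now let $\mathcal M=\mathbf R^m$ with $m$ odd, let $\sigma>1$, and consider a pair in $\mathcal P(R)$. Translate so that $x_0=0$. Put

$$
\beta=\frac{\sigma-1}2,\qquad b=1+h_2R,\qquad R'=2R+b,\qquad z^*=(p^*,q^*),\qquad w^*=p^*-q^*.
$$

Since $p^*\in C$, we have $\|w^*\|\le\|V_2p^*\|\le b$, and so $\|z^*\|\le R'$. Thus $z^*\in D_1\times D_2$, where

$$
D_1=C\cap B(0,2R),\qquad D_2=C\cap B(0,R').
$$

Let $\tau\in(0,1)$ and $\delta=(\tau/(2R'))^2$. We take $\tau$ so small that the numbers $a_k=1/(h_k+\delta)$ satisfy $a_1+a_2\ge1+\beta$. Constants in $O(\cdot)$ will not depend on $\tau$ or on the pair in $\mathcal P(R)$.

We search for the displacement $w^*$ instead of $p^*$. This change of variable follows the duality of Attouch and Théra [20] and Minty's parametrization [17]. For $w\in\mathbf R^m$ and $z=(p,q)$, define

$$
H_w(z)=\bigl(V_2p+\delta p+p-q-2w,\ \ V_1q+\delta q+q-p+2w\bigr).
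$$

By monotonicity of the $V_k$,

$$
\langle H_wz-H_wz',z-z'\rangle\ge\|(p-q)-(p'-q')\|^2+\delta\|z-z'\|^2. \tag{7}
$$

Hence $H_w$ is a homeomorphism of $\mathbf R^{2m}$. Let $z(w)=(p(w),q(w))$ be its zero, and put

$$
\Delta(w)=p(w)-q(w),\qquad f(w)=\|\Delta(w)-w\|,\qquad v(w)=2w-\Delta(w).
$$

Applying (7) to $z(w)$ and $z(w')$ gives

$$
\|\Delta(w)-\Delta(w')\|^2\le2\langle w-w',\Delta(w)-\Delta(w')\rangle.
$$

So $\Delta-I$ is nonexpansive. In particular, $f$ is $1$-Lipschitzian and $v$ is continuous.

Next, define

$$
\Psi_2(y)=(V_2+\delta I)^{-1}(y),\qquad\Psi_1(y)=-(V_1+\delta I)^{-1}(-y),\qquad F=\Psi_1+\Psi_2-I.
$$

Each $\Psi_k$ is continuous and monotone, and $\|\Psi_ky-\Psi_ky'\|\ge a_k\|y-y'\|$. The equation $H_wz(w)=0$ says that $p(w)=\Psi_2(v(w))$ and $q(w)=-\Psi_1(v(w))$. Consequently,

$$
\|v(w)-w\|=f(w),\qquad\|F(v(w))\|=2f(w). \tag{8}
$$

The next lemma is where the parity of $m$ enters.

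**Lemma 5.** *On every ball $B(y,s)\subset\mathbf R^m$, we have $\max\|F\|\ge\beta s/6$.*

**Proof.** Put $\omega=2s^{-1}\max_{B(y,s)}\|F\|$ and $\phi_k(e)=(\Psi_k(y+se)-\Psi_k(y))/s$. By the hairy ball theorem, $\phi_2(e)=\lambda e$ for some unit vector $e$. Monotonicity gives $\lambda\ge0$, and therefore $\lambda\ge a_2$.

By the definition of $F$, we have $\|\phi_1(e)-(1-\lambda)e\|\le\omega$. Since $\langle\phi_1(e),e\rangle\ge0$, it follows that $1-\lambda\ge-\omega$. Hence

$$
a_1\le\|\phi_1(e)\|\le|1-\lambda|+\omega\le1-\lambda+3\omega\le1-a_2+3\omega.
$$

Thus $\beta\le3\omega$. □

Call a cube $Q$ *admissible* if $f(c_Q)\le2\operatorname{diam}Q$. In this subsection, the children of a cube are obtained by dividing each side into $\nu$ equal parts.

**Lemma 6.** *There are integers $\nu\ge2$ and $1\le n_*<\nu^m$, depending only on $m$ and $\beta$, such that every cube has at most $n_*$ admissible children. If $\beta$ is sufficiently large in terms of $m$, one can take $\nu=\lfloor\sqrt\beta\rfloor$ and $n_*\le c_m\nu^{m-1}$, where $c_m$ depends only on $m$.*

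**Proof.** Let $Q$ have side $l$ and diameter $D=\sqrt m\,l$.

First take $\nu>144\sqrt m/\min\{\beta,1\}$, and suppose that all children are admissible. Then $f\le3D/\nu\le l/4$ on $Q$. For $y\in B(c_Q,l/4)$, the map $w\mapsto y+w-v(w)$ therefore sends $B(c_Q,l/2)$ into itself. By Brouwer's theorem, $y=v(w)$ for some $w\in Q$, and (8) gives $\|Fy\|\le6D/\nu$. Lemma 5 now yields $\beta l/24\le6D/\nu$, contrary to the choice of $\nu$. So $n_*=\nu^m-1$ works.

Now take $\nu=\lfloor\sqrt\beta\rfloor\ge4$. Let $Z$ be the set of points $v(c_{Q'})$, where $Q'$ ranges over the admissible children. By (8), each of these points lies within $2D/\nu$ of the corresponding center. Moreover, $\operatorname{diam}Z\le2D$ and $\|F\|\le4D/\nu\le D$ on $Z$.

Suppose that $B(\bar y,2s)\subset\operatorname{conv}Z$. For $y\in B(\bar y,s)$ and $y'\in Z$, monotonicity of $F+I$ gives

$$
\langle Fy,y'-y\rangle\le\|y'-y\|^2+\|Fy'\|\,\|y'-y\|\le6D^2.
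$$

The left side is affine in $y'$, so the bound $6D^2$ holds for all $y'\in\operatorname{conv}Z$. Taking the supremum over $y'\in B(y,s)$ gives $s\|Fy\|\le6D^2$. By Lemma 5, $s\le6D/\sqrt\beta\le6D/\nu$.

Thus $\operatorname{conv}Z$ has inradius at most $12D/\nu$. By Proposition 2(4), all admissible children lie within $(12m+3)D/\nu$ of one hyperplane. Comparing volumes inside $Q$, we find that there are at most $c_m\nu^{m-1}$ of them. This is less than $\nu^m$ for large $\beta$. □

The following is the usual center-of-gravity argument.

**Lemma 7.** *For $w\in[-b,b]^m$, a point $\hat z(w)$ with $\|H_w\hat z(w)\|\le\delta\tau/8$ can be found with $O(\log(2/\tau))$ evaluations. It satisfies $\|\hat z(w)-z(w)\|\le\tau/8$.*

**Proof.** Put $\eta=\delta\tau/8$. The map $H_w$ is Lipschitzian with constant $L=h_1+h_2+3$. By (7), $\|z(w)\|\le\|H_w0\|/\delta=O(1/\delta)$.

Start with a ball of radius $O(1/\delta)$ containing $B(z(w),1)$. At the centroid $z$ of the current body, stop if $\|H_wz\|\le\eta$. Otherwise intersect the body with $\{y:\langle H_wz,z-y\rangle\ge0\}$.

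In the latter case, $t:=\|z-z(w)\|>\eta/L$. For $\|y-z(w)\|\le\delta\eta/L^2$, we get

$$
\langle H_wz,z-y\rangle\ge\delta t^2-Lt\,\delta\eta/L^2\ge0.
$$

So the ball $B(z(w),\delta\eta/L^2)$ survives every cut. Proposition 2(3) bounds the number of cuts by $O(\log(2/\tau))$. The distance estimate follows from (7). □

---

**Algorithm 2:** The displacement algorithm for the SVI in odd dimension.

**Initialization:** Given $\tau$, take $\nu$ from Lemma 6 and start with the cube $[-b,b]^m$.

**Step 1.** For each current cube $Q$, compute $\hat z(c_Q)=(\hat p,\hat q)$. *Keep* $Q$ if $\|\hat p-\hat q-c_Q\|\le\operatorname{diam}Q$. If $Q$ is kept and $\operatorname{diam}Q\ge\nu\tau$, apply this step to its children.

**Step 2.** For $k=1,2$, choose a $\tau$-net $\mathcal N_k\subset\partial D_k$ with $O(\tau^{-(m-1)})$ points.

**Step 3.** Return a point of least residual among the points of $\mathcal N_1$, the points $P_{D_1}T_1y$ with $y\in\mathcal N_2$, and the points $P_{D_1}\hat p$ obtained from Step 1.

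---

Boundaries are taken in $\mathbf R^m$. The nets exist because $\partial D_k$ is the image of the sphere of radius $R'+1$ under the nonexpansive map $P_{D_k}$. This remains true when $D_k$ has empty interior.

**Theorem 4.** *Let $\mathcal M=\mathbf R^m$ with $m$ odd, and let $\sigma>1$. There is $\alpha=\alpha(m,\sigma)<m$ such that, for every $C$, $x_0$ and $R$,*

$$
N(\varepsilon,R)=O(\varepsilon^{-\alpha})\qquad(\varepsilon\to0).
$$

*For sufficiently large $\sigma$, one can take $\alpha=m-1+c_m'/\log\sigma$, where $c_m'$ depends only on $m$. If $m\ge3$ and $C=\mathbf R^m$, then $N_0(\varepsilon,R)=\Omega(\varepsilon^{-(m-1)})$, so the limiting exponent $m-1$ cannot be lowered.*

**Proof.** *Cost.* Every tested cube has diameter at least $\tau$. By Lemma 7, the quantity tested in Step 1 differs from $f(c_Q)$ by at most $\tau/4$. Hence kept cubes are admissible, and at most $n_*^j$ cubes are kept at depth $j$. With $\alpha_0=\log n_*/\log\nu<m$, the total number of evaluations is

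$$
O\bigl(\tau^{-\alpha_0}\log^2(2/\tau)+\tau^{-(m-1)}\bigr).
$$

This is $O(\tau^{-\alpha})$ for any $\alpha>\max\{\alpha_0,m-1\}$. For large $\sigma$, Lemma 6 gives $\alpha_0\le m-1+\log c_m/\log\lfloor\sqrt\beta\rfloor$, which yields the stated exponent.

*Accuracy.* The output lies in $D_1\subset B(0,2R)$. It suffices to show that its residual is $O(\tau)$, since we can then take $\tau$ proportional to $\varepsilon$.

We claim that there is $(p,q)\in D_1\times D_2$ with

$$
\|q-T_2p\|+\|p-T_1q\|=O(\tau), \tag{9}
$$

which either lies on $\partial(D_1\times D_2)$ or is one of the computed points $\hat z(c_Q)$. Given the claim, we have $p\in\partial D_1$, or $q\in\partial D_2$, or $p=\hat p$. In each case, one of the candidates of Step 3 is within $O(\tau)$ of $p$. Since $T_k$ is $(1+h_k)$-Lipschitzian, (9) shows that this candidate has residual $O(\tau)$.

If $z^*\in\partial(D_1\times D_2)$, the claim holds with $z^*$. Otherwise $p^*,q^*\in\operatorname{int}C$, so the projections in (2) are inactive. Then $V_2p^*=w^*=-V_1q^*$, and $H_{w^*}z^*=\delta z^*$. Writing $t=\|z(w^*)-z^*\|$, we obtain from (7) that

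$$
f(w^*)^2\le\delta R't-\delta t^2\le\delta R'^2/4=\tau^2/16.
$$

Every tested cube containing $w^*$ is therefore kept, because its tested quantity is at most

$$
\tau/4+\tfrac12\operatorname{diam}Q+\tau/4\le\operatorname{diam}Q.
$$

Thus the algorithm computes $\hat z=\hat z(w)$ for some $w$ with $\|w-w^*\|\le\nu\tau$.

Join $z^*$ to $\hat z$ by the continuous path

$$
z_s=(p_s,q_s)=H_w^{-1}\bigl((1-s)H_wz^*+sH_w\hat z\bigr),\qquad0\le s\le1.
$$

Here $H_wz^*=\delta z^*+2(w^*-w,\,w-w^*)$, so $\|H_wz_s\|=O(\tau)$. Put $\theta=\|p_s-q_s-w^*\|$ and $\rho=\|z_s-z^*\|$. By (7),

$$
\theta^2+\delta\rho^2\le\delta(R'+1)\rho+2\nu\tau\theta.
$$

The Cauchy–Schwarz inequality gives $\theta^2+\delta\rho^2\le\delta(R'+1)^2+4\nu^2\tau^2$. Hence $\theta=O(\tau)$ and $\rho=O(1)$. Substituting into the definition of $H_w$, we get, uniformly in $s$,

$$
V_2p_s=p_s-q_s+O(\tau),\qquad V_1q_s=q_s-p_s+O(\tau).
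$$

Since $P_C$ is nonexpansive, $z_s$ satisfies (9) whenever $z_s\in C\times C$. Either the path meets $\partial(D_1\times D_2)$, or it stays in $D_1\times D_2$ and ends at $\hat z$. This proves the claim.

*Lower bound.* Take the instances of Theorem 3 in the even dimension $m-1$. Extend their fields to $\mathbf R^m$ so that they are independent of the last coordinate and have last component zero. The residual then depends only on the first $m-1$ coordinates, and Lemma 2 applies to the sets $U_i\times\mathbf R$. □

A flat Hadamard manifold is a Euclidean space, so Theorems 2 and 4 give the following classification.

**Corollary 1.** *Let the curvature of $\mathcal M$ be bounded below, let $C=\mathcal M$, and let $\sigma\ne1$. The following are equivalent:*

1. *There is $\alpha<m$ such that $N(\varepsilon,R)=O(\varepsilon^{-\alpha})$ for all $x_0$ and $R$.*
2. *$\mathcal M$ is a Euclidean space of odd dimension and $\sigma>1$.*

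**Remark 2.** Two questions in Euclidean spaces of odd dimension $m\ge3$ are not settled here: the order when $\sigma=1$, and the exact exponent in $[m-1,m)$ for a fixed $\sigma>1$. On curved manifolds, our lower bound concerns $N$ and not $N_0$.

## References

1. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
3. Ceng, L.C.; Wang, C.Y.; Yao, J.C. Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. *Math. Methods Oper. Res.* **2008**, *67*, 375–390.
4. Bartz, S.; Dao, M.N.; Phan, H.M. Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185.
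5. Németh, S.Z. Variational inequalities on Hadamard manifolds. *Nonlinear Anal.* **2003**, *52*, 1491–1498.
6. Ceng, L.C.; Shehu, Y.; Wang, Y.H. Parallel Tseng's extragradient methods for solving systems of variational inequalities on Hadamard manifolds. *Symmetry* **2020**, *12*, 43.
7. Wang, C.-Y.; Ceng, L.-C.; He, L.; Hu, H.-Y.; Zhao, T.-Y.; Wang, D.-Q.; Fan, H.-L. On the parallel subgradient extragradient rule for solving systems of variational inequalities in Hadamard manifolds. *Symmetry* **2021**, *13*, 1496.
8. Sikorski, K. Optimal solution of nonlinear equations satisfying a Lipschitz condition. *Numer. Math.* **1984**, *43*, 225–240.
9. Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **1989**, *5*, 379–416.
10. Chen, X.; Deng, X. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM* **2008**, *55*, Article 13.
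11. Natarajan, B.K. Condition-sensitive computation of approximate fixed points. *J. Complexity* **1993**, *9*, 406–411.
12. Diakonikolas, J. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698.
13. Criscitiello, C.; Boumal, N. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *Proceedings of the 35th Conference on Learning Theory*, 2022.
14. Sakai, T. *Riemannian Geometry*; American Mathematical Society: Providence, RI, USA, 1996.
15. Bridson, M.R.; Haefliger, A. *Metric Spaces of Non-Positive Curvature*; Springer: Berlin, Germany, 1999.
16. Milnor, J. Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *Amer. Math. Monthly* **1978**, *85*, 521–524.
17. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
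18. Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **1960**, *10*, 1257–1261.
19. John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*; Interscience: New York, NY, USA, 1948; pp. 187–204.
20. Attouch, H.; Théra, M. A general duality principle for the sum of two operators. *J. Convex Anal.* **1996**, *3*, 1–24.
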